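# Distributed Nonconvex Optimization: Localized Proxies and Optimal Query Complexity for Analytic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents in a network can globally minimize the average of nonconvex objectives by exchanging approximations (proxies) of them. For analytic objectives in $d$ variables, a proxy with error $\epsilon$ on the whole domain costs on the order of $\log^d(1/\epsilon)$ function evaluations. This article asks how many evaluations are needed when only the minimum is wanted. We study an algorithm, named LPCA, that alternates average consensus with restricting the proxy to the points that may still be optimal. It stops with an $\epsilon$-globally optimal solution after $O(\log(1/\epsilon))$ communication rounds. We prove that i) each agent makes $O(\log^s(1/\epsilon))$ evaluations if the set of global minimizers has dimension $s\ge1$, and $O(\log\log(1/\epsilon))$ if that set is finite; ii) a single scalar, the oscillation of the objective, controls the cost uniformly; and iii) with only $R$ consensus phases, the exponent of the logarithm becomes $d/\sum_{j=0}^{R-1}(1-s/d)^j$. All these orders are matched by lower bounds for deterministic algorithms. No convexity or nondegeneracy is assumed. The key observation is that on a low sublevel set of one analytic function, all analytic functions have few degrees of freedom.

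## I. Introduction

In distributed optimization, agents minimize the average of their objectives by local computation and messages to neighbors. When the objectives are nonconvex black boxes, descent methods do not certify global optimality, and function evaluations may be the dominant cost.

He, He, Chen, and Guan [1] addressed both difficulties for univariate problems with the algorithm CPCA. Each agent builds a Chebyshev proxy of its objective, the network averages the coefficients, and each agent minimizes the resulting polynomial. For analytic objectives, CPCA uses $O(\Lambda)$ queries per agent, $O(\Lambda)$ rounds, and $O(\Lambda^2)$ scalars per link, where $\Lambda=\log(4/\epsilon)$. A multivariate construction with guaranteed accuracy is listed in [1] as an open issue.

### A. Related Work

*Distributed Nonconvex Optimization:* First-order and zeroth-order methods such as [2], [3] converge to stationary points. Distributed annealing [4] converges in probability to global minimizers. CPCA provides a solution of prescribed global accuracy in finitely many rounds.

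*Worst-case Complexity:* On a convex symmetric class of functions, deterministic optimization is as hard as uniform approximation [5], [6]; see [7] for the effect of randomization. Together with the known widths of holomorphic classes [8], this gives the worst-case order $\Lambda^d$. The argument uses the zero objective and leaves the cost of other objectives open.

*Instance-dependent Bounds:* Certified optimization of Lipschitz functions has been analyzed instance by instance [9], [10]. Nearly exponential convergence is known for Gaussian process samples with a unique nondegenerate optimum [11], and exponential convergence is known for expected improvement on univariate analytic functions [12]. For the Gaussian kernel, the worst-case bounds in [13], [14] correspond to roughly $\Lambda^{d+1}$ queries. Successive interpolation converges superlinearly near a nondegenerate minimizer [15], but it gives no global certificate.

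*Kernel Elimination Methods:* Our algorithm combines greedy selection of sampling points [16] with phased elimination [17], [13]. Counting the selected points by a determinant is standard [18], [14]. Limits on the number of batches have been studied for noisy evaluations [17], [19]. We also borrow two ideas from other areas: Weierstrass division as a means of approximation on analytic sets [20], and adversaries that move a root by adding a multiple of the node polynomial [21].

### B. Motivations

A Chebyshev proxy is equally accurate everywhere, including at points that a crude proxy already excludes. No agent can exclude points by itself, because the minimizers depend on all objectives. After one cheap run of consensus, however, every agent can.

This raises the question that we answer. *If the proxy only has to be accurate where the minimum may still lie, how many queries are necessary, and how often must the agents return to their oracles?*

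The remaining points can form a complicated set, with many components, flat minima, or singular varieties of minimizers. We show that the order of the cost is nevertheless governed by one integer, the dimension of the set of minimizers.

### C. Contributions

We analyze a Localized-Proxy-and-Consensus Algorithm (LPCA) in every fixed dimension $d$. To our knowledge, the following results are new even for one agent.

- If the minimizers form a set of dimension $s\geq1$, LPCA uses $O(\Lambda^s)$ queries per agent without knowing $s$. Every deterministic algorithm with a guaranteed accuracy needs $\Omega(\Lambda^s)$ queries *on that same instance*, provided that the a priori bound on the objectives holds strictly. If $s=0$, LPCA uses $O(\log\Lambda)$ queries, which is optimal in the worst case over such instances.

- Let $\kappa$ be the logarithm of the inverse oscillation of the objective, capped at $\Lambda$. The optimal number of queries is $\Theta(\kappa\log(e\Lambda/\kappa))$ for $d=1$ and $\Theta(\kappa\Lambda^{d-1})$ for $d\ge2$. In the univariate setting of [1], every nonconstant analytic objective therefore costs $O(\log\Lambda)$ queries and $O(\Lambda)$ scalars per link, with the same order of rounds as CPCA.

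- We determine the optimal exponent for every fixed number of phases. One phase, as in CPCA, gives the exponent $d$. The exponent decreases to $s$ as phases are added.

### D. Organization and Notations

Section II states the problem and the facts that we cite. Section III presents LPCA, and Section IV gives its accuracy, complexity, and optimality. Section V treats a limited number of phases and the scope of the results. Section VI concludes. The longer proofs are in the Appendix.

*Notations:* For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|_2$ is the Euclidean norm. The open unit disc is $\mathbb D$, and $\|h\|_\infty=\sup_{\mathbb D^d}|h|$. Positive constants $c,C$ may change between occurrences and depend only on $d$ and the parameter $\rho$ below. A subscript $f$ allows dependence on the instance. Constants in communication bounds, in lower bounds, and in Theorem 6 may also depend on the network. Throughout, $\epsilon$ is sufficiently small.

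## II. Problem Description and Preliminaries

### A. Problem Description

Consider $N$ agents on a connected undirected graph, who wish to solve
$$
f^*=\min_{x\in X} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}
$$
Here $X$ is a box, which we rescale to $[-1,1]^d$. If the agents have different boxes, they first intersect them by max/min consensus as in [1]. A *query* of agent $i$ returns $f_i(x)$ at a chosen $x\in X$.

**Assumption 1.** Each $f_i$ is real on $X$ and extends holomorphically to $E_\rho^d$, where $|f_i|\le1$. Here $E_\rho$ is the open Bernstein ellipse with a known parameter $\rho>1$.

**Assumption 2.** The agents know a common upper bound $U$ on the diameter of the graph.

For $d=1$, Assumption 1 is the analyticity condition used in [1, Lemma 2], with the bound scaled to one. It covers both families of objectives tested there.

The Riemann map of $E_\rho$ onto $\mathbb D$ that fixes $0$ with positive derivative sends $[-1,1]$ onto $[-a,a]$, where $a=a(\rho)<1$. We apply it to each coordinate. From now on, $X=[-a,a]^d$ and each $f_i$ belongs to
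$$
\mathcal F=\{h \text{ holomorphic on }\mathbb D^d:\ h \text{ is real at real points},\ \|h\|_\infty\le1\}.
$$

Let $Z$ be the set of global minimizers. Its dimension $s$ is the largest dimension of an analytic submanifold contained in $Z$. In particular, $s=0$ exactly when $Z$ is finite, and $s=d$ exactly when $f$ is constant. Define
$$
\Delta=\max_X f-f^*,\qquad \kappa_f=\log\frac6\Delta\in(1,\infty],\qquad \kappa=\min\{\kappa_f,\Lambda\},
$$
and the sublevel sets
$$
L(t)=\{x\in X: f(x)-f^*\le 8e^{-t}\}.
$$
Since $\Delta\le2$, we have $L(1)=X$.

An algorithm is *valid* if it is deterministic, accesses the objectives only by queries, and on every instance stops with a value $f_e^*$ such that $|f_e^*-f^*|\le\epsilon$. Our lower bounds allow unlimited communication and computation.

### B. Preliminaries

*Consensus with distributed stopping.* Suppose that each agent holds a vector in $[-1,1]^n$. The agents run average consensus with lazy Metropolis weights. In parallel, they run max and min consensus, restarted every $U$ rounds, and stop when the two results differ by at most $\delta$ in every coordinate [22], [1]. This takes $O(\log(1/\delta))$ rounds, each with $O(n)$ scalars per link. We use the result of max consensus as the output. It is *identical* at all agents. It is also within $\delta$ of the average in every coordinate, because the average lies between the minimum and the maximum.

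*The Hardy space.* Let $H$ be the complex Hilbert space of series $h=\sum_\alpha h_\alpha x^\alpha$ with $\|h\|^2=\sum_\alpha|h_\alpha|^2<\infty$. Then $\|h\|\le\|h\|_\infty$. For $x\in X$,
$$
h(x)=\langle h,K_x\rangle,\qquad K_x(z)=\prod_{j=1}^d\frac1{1-x_jz_j},\qquad 1\le\|K_x\|\le B:=(1-a^2)^{-d/2}.
$$
If $h_\alpha=0$ whenever all exponents in $\alpha$ are below $D$, the Cauchy–Schwarz inequality gives
$$
|h(x)|\le\sqrt d\,Ba^D\|h\|,\qquad x\in X. \tag{2}
$$
We also use the disc automorphisms $b(x,\xi)=(x-\xi)/(1-\xi x)$. For $x,\xi\in[-a,a]$,
$$
|x-\xi|/2\le|b(x,\xi)|\le a_1:=2a/(1+a^2)<1. \tag{3}
$$

*Growth estimates.* Let $h$ be a polynomial of degree at most $D$ in each of $l$ variables, and let $J\subset[-1,1]^l$ be a cube of half-side $\varrho$. The Bernstein–Walsh inequality, applied to one variable at a time, yields
$$
\sup_{\mathbb D^l}|h|\le(5/\varrho)^{lD}\max_J|h|. \tag{4}
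$$
By Cauchy's estimate, every coefficient of $h$ obeys the same bound.

Cartan's estimate [23, Lecture 11] has the following standard form. Let $V$ be a connected complex neighborhood of $[-1,1]$. Suppose that $h$ is holomorphic on $V$, $|h|\le1$, and $\max_{[-1,1]}|h|\ge e^{-t}$ with $t\ge1$. Then $|h|\ge e^{-C_Vt}$ on $[-1,1]$ outside a set of length at most $1/2$.

*The set of minimizers.* The set $Z$ is compact and semianalytic. The Łojasiewicz inequality [24, §6] gives an exponent $\alpha_f>0$ such that
$$
\operatorname{dist}(x,Z)\le C_f\,(f(x)-f^*)^{\alpha_f},\qquad x\in X. \tag{5}
$$
Near each of its points, $Z$ lies in a real analytic set of dimension at most $s$ [24, §2], and hence in a complex analytic set of dimension at most $s$ [25, Ch. V]. If $s<d$, the local parametrization theorem [25, Ch. III] provides complex affine coordinates $(u,v)\in\mathbb C^s\times\mathbb C^{d-s}$ centered at that point, and functions $P_j(u,v_j)$, $j=1,\dots,d-s$, that vanish on $Z$ nearby. Each $P_j$ is a monic polynomial in $v_j$ with coefficients holomorphic in $u$, and $P_j(0,v_j)=v_j^{\nu_j}$.

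## III. LPCA: Design and Analysis

LPCA runs in phases $k=1,\dots,R$ according to a schedule
$$
t_0=1,\qquad t_*\le t_1\le\dots\le t_R,\qquad t_R\ge\Lambda, \tag{6}
$$
where $t_*=\max\{2,\log B\}$. Put $\tau_k=e^{-t_k}$ and $\lambda_k=\tau_k^2$. At the start of phase $k$, all agents hold the same compact candidate set $S_{k-1}$, with $S_0=X$. Each phase has three steps.

### A. Selection of Common Sampling Points

Given points $x_1,\dots,x_n\in X$, let $M=(K_{x_j}(x_l))_{j,l}$ and $\mathbf k(x)=(K_{x_j}(x))_j$. Define
$$
w(x)=(M+\lambda_k^2I)^{-1}\mathbf k(x),\qquad \sigma_n^2(x)=K_x(x)-\mathbf k(x)^\top w(x).
$$
Expanding the square shows that
$$
\sigma_n^2(x)=\Big\|K_x-\sum_jw_j(x)K_{x_j}\Big\|^2+\lambda_k^2\|w(x)\|_2^2. \tag{7}
$$
Starting from no points, each agent repeatedly appends the lexicographically first maximizer of $\sigma_n$ on $S_{k-1}$ until
$$
\mathbf{G_1}:\quad \sigma_n(x)\le\tau_k\quad\text{for all }x\in S_{k-1}.
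$$
All agents obtain the same $n_k$ points without queries or communication.

To bound $n_k$, let $m(S,t)$ be the least integer $m\ge1$ for which some closed subspace $W\subset H$ of codimension at most $m$ satisfies
$$
|h(x)|\le e^{-2t}\|h\|\qquad\text{for all }h\in W,\ x\in S.
$$
This number counts the degrees of freedom of analytic functions on $S$ at accuracy $e^{-2t}$. It is monotone in $S$.

**Lemma 1.** *The selection stops with $n_k\le6\,m(S_{k-1},t_k)$.*

*Proof.* We drop the index $k$ and write $m=m(S_{k-1},t_k)$, which is finite by (2). Suppose that $n$ points have been selected. Successive Schur complements give
$$
\det(I+\lambda^{-2}M)=\prod_{j=1}^n\big(1+\lambda^{-2}\sigma_{j-1}^2(x_j)\big)\ge e^{2nt}.
$$
Write $M=M'+M''$, where $M'$ and $M''$ are the Gram matrices of the projections of the $K_{x_j}$ onto $W^\perp$ and $W$. Then $\operatorname{rank}M'\le m$, $\operatorname{tr}M'\le nB^2$, and $\operatorname{tr}M''\le n\lambda^2$. For positive semidefinite matrices, $\det(I+A+A')\le\det(I+A)\det(I+A')$. With the inequality of arithmetic and geometric means, this gives
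$$
\det(I+\lambda^{-2}M)\le\Big(1+\frac{nB^2}{m\lambda^2}\Big)^me^n\le (B/\lambda)^{2m}e^{2n}.
$$
Since $t\ge t_*$, we obtain $nt\le2n(t-1)\le2m(\log B+2t)\le6mt$. ∎

### B. Consensus-based Averaging of Function Values

Agent $i$ queries $f_i$ at the $n_k$ points. The agents average these vectors with tolerance $\delta=\lambda_k/\sqrt{n_k}$. They obtain a common vector $y$ such that
$$
\mathbf{G_2}:\quad \big\|y-(f(x_j))_j\big\|_2\le\lambda_k .
$$

### C. Contraction of the Candidate Set

Each agent forms the proxy $p_k(x)=w(x)^\top y$ and sets
$$
S_k=\Big\{x\in S_{k-1}:\ p_k(x)\le\min_{S_{k-1}}p_k+4\tau_k\Big\}. \tag{8}
$$
The purpose of this rule is to achieve
$$
\mathbf{G_3}:\quad Z\subset S_k\subset L(t_k).
$$

### D. Description of LPCA

**Algorithm 1** (LPCA, at agent $i$). *Input:* $f_i$, $\rho$, $U$, $\epsilon$, and a schedule (6).

1. Set $S_0=X$.
2. For $k=1,\dots,R$:
   - Select points in $S_{k-1}$ until $\mathbf{G_1}$ holds.
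   - Query $f_i$ at these points and run consensus to achieve $\mathbf{G_2}$.
   - Form $p_k$, and form $S_k$ by (8).
3. Return the minimum $f_e^*$ and a minimizer $x_e^*$ of $p_R$ on $S_{R-1}$.

Unless stated otherwise, we use the *doubling schedule* $t_k=2^{k-1}t_*$ and stop at the first $R$ with $t_R\ge\Lambda$. Each phase then squares the tolerance. This schedule requires no knowledge of $s$, $\Delta$, or $\alpha_f$.

## IV. Performance Analysis

### A. Accuracy

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every schedule (6), $\mathbf{G_3}$ holds in every phase, $|f_e^*-f^*|\le\epsilon$, and $f(x_e^*)\le f^*+\epsilon$.*

*Proof.* Since $\|f\|\le1$, (7), $\mathbf{G_1}$, and $\mathbf{G_2}$ give
$$
|f(x)-p_k(x)|\le\Big\|K_x-\sum_jw_j(x)K_{x_j}\Big\|+\lambda_k\|w(x)\|_2\le2\tau_k,\qquad x\in S_{k-1}.
$$
Assume inductively that $Z\subset S_{k-1}$. Then $\min_{S_{k-1}}p_k$ is within $2\tau_k$ of $f^*$. Hence every point of $Z$ passes the test (8), and every point that passes satisfies $f(x)\le f^*+8\tau_k$. Finally, $|f_e^*-f^*|\le2\tau_R$ and $f(x_e^*)-f^*\le4\tau_R\le\epsilon$. ∎

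### B. Complexity

By Lemma 1 and Theorem 1,
$$
n_k\le6\,m(L(t_{k-1}),t_k). \tag{9}
$$
The next theorem bounds the right-hand side and is the basis of all our upper bounds.

**Theorem 2.** *For $t\ge t'\ge1$,*
$$
m(L(t'),t)\le C\,t^d\min\{1,\kappa_f/t'\}, \tag{10}
$$
$$
m(L(t'),t)\le C_f\,t^s\,(t/t')^{d-s}. \tag{11}
$$

*Proof.* See Appendix A. ∎

The idea behind (10) is that multiples of a power of $f-f^*$ are negligible on a sublevel set, and a determinant shows that few other functions remain. The idea behind (11) is that degree $O(t)$ is needed along $Z$, but only degree $O(t/t')$ across it.

**Theorem 3.** *With the doubling schedule, LPCA uses $O(\Lambda)$ communication rounds. The number $Q$ of queries per agent satisfies both*
$$
Q=\begin{cases}O_f(\log\Lambda),&s=0,\\ O_f(\Lambda^s),&s\ge1,\end{cases}
\qquad\text{and}\qquad
Q=\begin{cases}O\big(\kappa\log(e\Lambda/\kappa)\big),&d=1,\\ O(\kappa\Lambda^{d-1}),&d\ge2.\end{cases}
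$$
*The number of scalars sent over each link is both $O_f(\Lambda^{s+1})$ and $O(\kappa\Lambda^d)$.*

*Proof.* We have $t_k/t_{k-1}\le t_*$, $t_R\le2\Lambda$, and $R=O(\log\Lambda)$. Thus (9)–(11) give
$$
n_k\le C_f\,t_k^s,\qquad n_k\le C\,t_k^{d-1}\min\{t_k,\kappa\}.
$$
Summing over the geometric sequence $t_k$ gives the bounds on $Q$. In particular, for $d=1$, the phases with $t_k\le\kappa$ cost $O(\kappa)$ in total, and each of the other $O(\log(e\Lambda/\kappa))$ phases costs $O(\kappa)$. Phase $k$ takes $O(\log(\sqrt{n_k}/\lambda_k))=O(t_k)$ rounds and $O(n_kt_k)$ scalars per link. Summing again completes the proof. ∎

Table I compares these bounds with those of proxies that are accurate on all of $X$. Since $\kappa\le\Lambda$, the orders for LPCA are never larger.

**Table I.** Costs for analytic objectives. Every row uses $O(\Lambda)$ rounds.

| Algorithm | Setting | Queries per agent | Scalars per link |
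|---|---|---|---|
| CPCA [1] | $d=1$ | $O(\Lambda)$ | $O(\Lambda^2)$ |
| **LPCA** | $d=1$ | $O(\kappa\log(e\Lambda/\kappa))$ | $O(\kappa\Lambda)$ |
| Tensor Chebyshev proxy | $d\ge2$ | $O(\Lambda^d)$ | $O(\Lambda^{d+1})$ |
| **LPCA** | $d\ge2$ | $O(\kappa\Lambda^{d-1})$ | $O(\kappa\Lambda^d)$ |
| **LPCA** | $s\ge1$ | $O_f(\Lambda^s)$ | $O_f(\Lambda^{s+1})$ |
| **LPCA** | $s=0$ | $O_f(\log\Lambda)$ | $O_f(\Lambda)$ |

### C. Optimality

All our lower bounds use the following form of the classical fooling argument.

**Lemma 2.** *Suppose that a valid algorithm has stopped on an instance with $\|f_i\|_\infty\le1-\beta$, where $\beta>0$. If $q\in\mathcal F$ vanishes at all queries of agent $i$, then $\max_Z|q|\le2N\epsilon/\beta$.*

*Proof.* Replacing $f_i$ by $f_i\pm\beta q$ gives an admissible instance with the same execution and output. For any $z\in Z$, one of the two signs lowers the optimal value by at least $\beta|q(z)|/N$. The two optimal values differ by at most $2\epsilon$. ∎

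**Theorem 4.** *Fix an instance with $s\ge1$ and an agent $i$ with $\|f_i\|_\infty<1$. On this instance, every valid algorithm makes $\Omega_f(\Lambda^s)$ queries to $f_i$. This remains true if a query may be any real linear functional of $f_i$.*

*Proof.* Since $Z$ contains an $s$-dimensional submanifold, its projection onto some $s$ coordinates contains a cube of half-side $\varrho>0$. Put $\beta=1-\|f_i\|_\infty$, and let $D$ be the largest integer with $(\varrho/5)^{sD}>2N\epsilon/\beta$. Then $D=\Omega_f(\Lambda)$.

Consider real polynomials in these $s$ coordinates, of degree at most $D$ in each. If fewer than $(D+1)^s$ queries are made, they all annihilate such a polynomial $q$ with $\|q\|_\infty=1$. By (4), $\max_Z|q|\ge(\varrho/5)^{sD}$. This contradicts Lemma 2, whose proof applies unchanged to linear functionals. ∎

Thus LPCA has the optimal order on each such instance, even against algorithms that are tailored to that instance and may query derivatives or Chebyshev coefficients. Its dependence on the oscillation is also optimal.

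**Theorem 5.** *There is $\kappa_0=\kappa_0(d,\rho,N)$ with the following property. Let $\kappa_0\le\bar\kappa\le\Lambda$. For every valid algorithm and every agent $i$, there is an instance with $\kappa_f\le\bar\kappa$ on which the number of queries to $f_i$ is $\Omega(\bar\kappa\log(e\Lambda/\bar\kappa))$ if $d=1$, and $\Omega(\bar\kappa\Lambda^{d-1})$ if $d\ge2$.*

*Proof.* See Appendix B. ∎

## V. Further Discussions

### A. The Number of Phases

An attractive feature of CPCA is that no query is made once consensus has begun. With the doubling schedule, LPCA returns to the oracle $O(\log\Lambda)$ times. We now determine what can be achieved in between.

An algorithm queries $f_i$ in *$R$ batches* if the points of each batch are fixed before any of its values is seen. They may depend on earlier batches and on all other objectives. LPCA with $R$ phases is of this type.

Fix $0\le s<d$ and an agent $i$, write $x=(u,v)\in\mathbb R^s\times\mathbb R^{d-s}$, and put $\theta=a/(8d)$. Let $\mathcal M_s$ be the family of instances in which all other objectives vanish and
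$$
f_i=\frac1{8d}\sum_{j=1}^{d-s}G_j^2,\qquad G(u,v)=v+E(u,v),\qquad E_j\in\theta\mathcal F. \tag{12}
$$
For these instances, $Z$ is a smooth graph of dimension $s$. Define
$$
\pi_k=\sum_{j=0}^{k-1}(1-s/d)^j .
$$

**Theorem 6.** *Fix $R\ge1$ and $0\le s<d$, and allow constants to depend on $R$.*

*i) With the schedule $t_k=t_*\Lambda^{\pi_k/\pi_R}$, $k=1,\dots,R$, LPCA uses $O_f(\Lambda^{d/\pi_R})$ queries per agent whenever $\dim Z\le s$. The constant is uniform on $\mathcal M_s$.*

*ii) Every valid algorithm that queries $f_i$ in $R$ batches makes $\Omega(\Lambda^{d/\pi_R})$ queries to $f_i$ on some instance in $\mathcal M_s$.*

*iii) With no limit on batches, the optimal worst-case number of queries to $f_i$ on $\mathcal M_0$ is $\Theta(\log\Lambda)$.*

*Proof.* See Appendix C. ∎

For finitely many minimizers, the exponent is $d/R$. In the univariate case, one additional run of consensus therefore reduces the queries from order $\Lambda$ to order $\sqrt\Lambda$. For a curve of minimizers in the plane, the exponents are $2,\ 4/3,\ 8/7,\dots$

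### B. Scope of the Results

*Prior information.* LPCA takes $\rho$ and a bound on the objectives as inputs, whereas CPCA chooses its degree by a sampled error test. Some prior bound is necessary for a guarantee, since otherwise any multiple of a polynomial vanishing at the queries could be added to $f_i$.

*Local computation.* The agents optimize explicit rational functions over semialgebraic sets. We treat these computations as exact and claim no improvement over CPCA in floating-point operations.

*Randomization.* Our lower bounds concern deterministic algorithms. Theorem 4 cannot extend to algorithms that are only correct with probability one. Such an algorithm could store one instance and recognize it by comparing values at a random point. We have not determined whether the lower bounds in Theorems 5 and 6 extend.

## VI. Conclusion

We determined how many queries are needed to certify the global minimum of an average of analytic objectives. The full cost $\Lambda^d$ of a uniform proxy is asymptotically necessary only when the average is constant. Otherwise, the exponent is the dimension of the set of minimizers, and finitely many minimizers cost $O(\log\log(1/\epsilon))$ queries. LPCA attains these orders with distributed termination and the same order of communication rounds as CPCA. Randomized lower bounds and efficient finite-precision implementations remain open.

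## Appendix

### A. Proof of Theorem 2

Applying (2) with $D=\lceil Ct\rceil$ gives $m(X,t)\le Ct^d$. This proves (10) if $f$ is constant or $t'<3$. It also proves (11) if $s=d$ or $t'$ is bounded by a constant depending on $f$. We treat the remaining cases.

*Proof of (10).* Let $g=(f-f^*)/2\in\mathcal F$. On $L(t')$, we have $|g|\le4e^{-t'}\le e^{-t'/2}$. At a maximizer $x^0\in X$ of $f$, we have $g(x^0)=\Delta/2\ge e^{-\kappa_f}$.

Change each coordinate $x_j$ to $b(x_j,x_j^0)$. This automorphism of $\mathbb D^d$ sends $x^0$ to $0$ and $X$ into $[-a_1,a_1]^d$. It changes norms in $H$ by a factor of at most $C_1=((1+a)/(1-a))^{d/2}$. We work in the new coordinates, where (2) holds with $a_1$ and $B_1=(1-a_1^2)^{-d/2}$.

Let $\Pi$ be the orthogonal projection onto the polynomials of degree below $D$ in each variable. On this space of dimension $D^d$, define
$$
T\phi=\Pi(g^p\phi),
$$
where the integers $p,D$ are chosen below. Since $\|g\|_\infty\le1$, all singular values of $T$ are at most one. When monomials are ordered by total degree, $T$ is triangular with diagonal entries $g(0)^p$. If $\nu$ singular values are smaller than $e^{-t}$, then
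$$
e^{-t\nu}\ge|\det T|\ge e^{-p\kappa_fD^d},\qquad\text{so}\qquad \nu\le p\kappa_fD^d/t. \tag{13}
$$

Let $W$ be the orthogonal complement in $H$ of the corresponding $\nu$ left singular vectors. For $h\in W$ with $\|h\|=1$, we can write $\Pi h=T\phi$ with $\|\phi\|\le e^t$. The function $h-g^p\phi$ is annihilated by $\Pi$ and has norm at most $2e^t$. Hence, on $L(t')$,
$$
|h|\le|g^p\phi|+|h-g^p\phi|\le B_1e^t\big(e^{-pt'/2}+2\sqrt d\,a_1^D\big).
$$
With $p=\lceil Ct/t'\rceil$ and $D=\lceil Ct\rceil$, the right-hand side is at most $e^{-2t}/C_1$. By (13), $W$ has codimension at most $C\kappa_ft^d/t'$. Returning to the original coordinates proves (10).

*Proof of (11).* We first record a tail bound. Let $F(u,y)$ be holomorphic and bounded by $A$ for $|u|<r_1$, $|y|<r_2$. Suppose that its Taylor coefficients vanish whenever all exponents of $u$ are below $D$ and all exponents of $y$ are below $p$. For $\varsigma<1$ and $\eta\le1/2$, Cauchy's estimates give
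$$
|F(u,y)|\le C_\varsigma A(\varsigma^D+\eta^p)\qquad\text{for }|u|\le\varsigma r_1,\ |y|\le\eta r_2. \tag{14}
$$

Fix a point of $Z$, and take the coordinates $(u,v)$ and the polynomials $P_j$ of Section II-B. Choose $r_0>0$ so that the closed polydisc $|u|,|v|\le r_0$ lies in $\mathbb D^d$ and in the neighborhood where the $P_j$ are defined and vanish on $Z$. Since $P_j(0,\zeta)=\zeta^{\nu_j}$, there are $r_1\in(0,r_0]$ and $r_2>0$ such that
$$
|P_j(u,\zeta)|\ge2r_2\qquad\text{for }|u|\le r_1,\ |\zeta|=r_0 .
$$

Let $|u|<r_1$ and $|v|<r_0$, put $y_j=P_j(u,v_j)$, and suppose that $|y|<r_2$. In Cauchy's formula for $h(u,v)$ over the torus $|\zeta_j|=r_0$, substitute
$$
\frac1{\zeta_j-v_j}=\frac{P_j(u,\zeta_j)-P_j(u,v_j)}{\zeta_j-v_j}\cdot\frac1{P_j(u,\zeta_j)-y_j}.
$$
The first factor is a polynomial in $v_j$ of degree below $\nu_j$. Collecting powers of $v$ gives
$$
h(u,v)=\sum_{0\le\beta_j<\nu_j}v^\beta F_\beta(u,y). \tag{15}
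$$
Each $F_\beta$ depends linearly on $h\in H$. It is holomorphic and bounded by $C_f\|h\|$ for $|u|<r_1$, $|y|<r_2$, because the denominators have modulus at least $r_2$.

Finitely many of the neighborhoods $\{|u|<r_1/2,\ |v|<r_0/2\}$ cover $Z$. By (5), they cover $L(t')$ once $t'$ is large. If $x\in L(t')$ lies in one of them, a nearest point of $Z$ lies in the corresponding polydisc of radius $r_0$. The $P_j$ are Lipschitz on that polydisc. Thus, for large $t'$,
$$
|y|\le C_fe^{-\alpha_ft'}\le \eta r_2,\qquad \eta=e^{-\alpha_ft'/2}\le1/2.
$$

Let $W$ consist of those $h$ for which every $F_\beta$, in each of these neighborhoods, satisfies the vanishing conditions of (14). This imposes at most $C_fD^sp^{d-s}$ continuous linear conditions. By (14) and (15), every $h\in W$ satisfies
$$
|h|\le C_f\big(2^{-D}+e^{-\alpha_fpt'/2}\big)\|h\|\qquad\text{on }L(t').
$$
Taking $D=\lceil C_ft\rceil$ and $p=\lceil C_ft/t'\rceil$ proves (11). ∎

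### B. Proof of Theorem 5

Let $r=\lfloor c\bar\kappa\rfloor$, where $c\le1/4$ is small. Choose $\kappa_0\ge2\log(384N)$ large enough that $r\ge2$. Then $4N\epsilon< e^{-\Lambda/2}$.

Put $\eta=a/(2r)$ and $\xi_j=j\eta$ for $j=1,\dots,r$. For $x\in[-a,a]$, let $j(x)$ be the index of a nearest $\xi_j$. If $|\zeta_j-\xi_j|\le\eta/4$ for all $j$, then $|x-\zeta_j|\ge|j-j(x)|\eta/4$. Since $(j-1)!\,(r-j)!\ge(r-1)!/2^{r-1}$,
$$
\prod_{j\ne j(x)}\frac{|x-\zeta_j|}2\ge\Big(\frac\eta{16}\Big)^{r-1}(r-1)!\ge e^{-Ar},\qquad A=\log\frac{64e}a. \tag{16}
$$

Let $g_0=\frac14\prod_jb(\cdot,\xi_j)$, so that $|g_0(-a)|\ge a^r/4$. In our instances, $f_i(x)=g(x_1)^2$ and all other objectives vanish. Here $x_1$ is the first coordinate, $\|g-g_0\|_\infty\le a^r/8$, and $g$ has a zero in $[-a,a]$. Hence $\|f_i\|_\infty\le1/2$ and $\Delta\ge a^{2r}/(64N)$. For small $c$, this gives $\kappa_f\le\bar\kappa$. By Lemma 2, when the algorithm stops, every $q\in\mathcal F$ vanishing at the queries satisfies
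$$
\max_Z|q|< e^{-\Lambda/2}. \tag{17}
$$

*The case $d\ge2$.* Take $g=g_0$, so that $Z$ consists of the $r$ slices $x_1=\xi_j$. Consider real polynomials $q$ of degree below $r$ in $x_1$ and at most $D=\lfloor c\Lambda\rfloor$ in each other variable. By (16), the Lagrange polynomials of the nodes $\xi_j$ are bounded by $e^{Ar}$ on $\mathbb D$. Interpolating in $x_1$ and applying (4) on each slice gives, for small $c$,
$$
\|q\|_\infty\le re^{Ar}(5/a)^{(d-1)D}\max_Z|q|\le e^{\Lambda/2}\max_Z|q| .
$$
By (17), no nonzero polynomial of this kind vanishes at all queries. Their number is therefore at least $r(D+1)^{d-1}=\Omega(\bar\kappa\Lambda^{d-1})$.

*The case $d=1$.* An adversary maintains $g$, zeros $\zeta_1,\dots,\zeta_r$ of $g$, and the product $q=\prod_{l=1}^nb(\cdot,x_l)$ over the queries made so far. Initially $g=g_0$, $\zeta_j=\xi_j$, and $q=1$. The invariants are
$$
|\zeta_j-\xi_j|\le\eta/4,\qquad \|g-g_0\|_\infty\le a^r/8,\qquad q(\zeta_j)\ne0 .
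$$

When $x$ is queried, put $j=j(x)$ and $\delta=e^{-A'r}q(\zeta_j)^2$, where $A'$ is a large constant. Choose $\zeta'\in\{\zeta_j\pm\delta\}$ with $|\zeta'-x|\ge\delta$, and set
$$
\tilde q=q\prod_{l\ne j}b(\cdot,\zeta_l),\qquad \omega=g(\zeta')/\tilde q(\zeta').
$$
The adversary replaces $g$ by $g-\omega\tilde q$, $\zeta_j$ by $\zeta'$, and $q$ by $q\,b(\cdot,x)$. It then answers $g(x)^2$. This preserves all earlier answers and all other zeros $\zeta_l$.

We check the invariants, using the values of $g,q,\zeta_j$ before the update. Functions in $\mathcal F$ are Lipschitz on $[-a,a]$ with constant $\ell=1/(1-a)$. For large $A'$, it follows that $|q(\zeta')|\ge|q(\zeta_j)|/2$ and $|g(\zeta')|\le\ell\delta$. By (3), $|q(\zeta_j)|\le a_1^n$. Using (3) and (16) at $\zeta'$, we obtain
$$
\delta\le e^{-A'r}a_1^n,\qquad |\omega|\le2\ell e^{(A-A')r}a_1^n .
$$
If $A'$ is large enough in terms of $a$, the sums of these bounds over $n$ are at most $\eta/4$ and $a^r/8$. The new $q$ is nonzero at every retained zero, by (16) and the choice of $\zeta'$. Thus the invariants persist.

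Now define
$$
\psi_l=-\log|q(\zeta_l)|\ge0,\qquad \Phi=\sum_{l=1}^r\log(1+\psi_l/r).
$$
Initially $\Phi=0$. After a query, the new value of $\psi_j$ is at most
$$
\psi_j+\log2+\log(2/\delta)=3\psi_j+A'r+\log4 .
$$
Its term in $\Phi$ therefore grows by at most $\log(A'+3)$. By (3) and (16), the other $\psi_l$ grow by at most $Ar$ in total, which adds at most $A$ to $\Phi$. Hence $\Phi\le Cn$ after $n$ queries.

If the algorithm stops, (17) forces $\psi_l\ge\Lambda/2$ for every $l$. Consequently,
$$
n\ge\frac rC\log\Big(1+\frac\Lambda{2r}\Big)=\Omega\Big(\bar\kappa\log\frac{e\Lambda}{\bar\kappa}\Big).
$$
The adversary freezes $g$ once this many queries have been made, which gives the required instance. ∎

### C. Proof of Theorem 6

Consider an instance (12). By Cauchy's estimate, for each $u\in\mathbb D^s$ the map $v\mapsto-E(u,v)$ is a contraction of the complex polydisc $|v|\le1/2$, with constant at most $2d\theta\le1/2$. Its fixed point $\gamma(u)$ is holomorphic in $u$, real for real $u$, and bounded by $\theta$. Every zero of $G$ has $|v|\le\theta$. Therefore
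$$
Z=\{(u,\gamma(u)):u\in[-a,a]^s\},\qquad f^*=0,\qquad\|f_i\|_\infty\le1/2 .
$$

*Upper bounds.* If $\dim Z\le s$, (9) and (11) give $n_k\le C_ft_k^d/t_{k-1}^{d-s}$. Since $d\pi_k-(d-s)\pi_{k-1}=d$, the stated schedule yields $n_k=O_f(\Lambda^{d/\pi_R})$.

On $\mathcal M_s$, (11) holds with a uniform constant. Indeed, $|G|\le8\sqrt{dN}e^{-t'/2}$ on $L(t')$. For $t'$ large in terms of $d$ and $N$, this implies $|v|\le1/2$, and the contraction property gives $|v-\gamma(u)|\le2|G|$. For $h\in H$, the function $F(u,y)=h(u,\gamma(u)+y)$ is holomorphic and bounded by $C\|h\|$ for $|u|<(1+a)/2$, $|y|<1/2$. Applying (14) with $D=O(t)$ and $p=O(t/t')$ proves the uniform version of (11). This proves i). With the doubling schedule, it also proves the upper bound in iii).

*Lower bounds.* An adversary maintains a triple $(E,q,t)$ with three properties:

- The instance (12) agrees with all earlier answers.
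- The function $q\in\mathcal F$ vanishes at all earlier queries.
- We have $\max_Z|q|\ge e^{-t}$, where $t\ge1$.

Initially $(E,q,t)=(0,1,1)$. We show that a batch of $n$ queries can be answered so that the new value of $t$ is $C_2T$, where $C_2\ge2$ is a constant and
$$
T=\max\{t,(nt^{d-s})^{1/d}\}. \tag{18}
$$

First, we construct a function that vanishes on the batch. Consider real polynomials $\Psi(u,y)$ of degree at most $\lfloor T\rfloor$ in each coordinate of $u$ and at most $p=\lfloor T/t\rfloor$ in each coordinate of $y$. Their space has dimension greater than $T^s(T/t)^{d-s}\ge n$. Hence there is a nonzero $\Psi$ such that
$$
h(u,v)=\Psi\big(u,(v-\gamma(u))/2\big)
$$
vanishes on the batch. Scale $\Psi$ so that the absolute values of its coefficients sum to one. Then $h\in\mathcal F$, and some coefficient has modulus at least $(T+1)^{-d}$.

Second, we find a point near $Z$ where both $q$ and $h$ are large. Write $\Psi=\sum_\beta\Psi_\beta(u)y^\beta$. By (4), there are $\beta$ and $u'\in[-a,a]^s$ with $|\Psi_\beta(u')|\ge e^{-CT}$. There is also $u''\in[-a,a]^s$ with $|q(u'',\gamma(u''))|\ge e^{-t}$. Restrict $\Psi_\beta(u)$ and $q(u,\gamma(u))$ to the line
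$$
u=\tfrac12(u'+u'')+\tfrac z2(u''-u').
$$
Both restrictions are holomorphic and bounded by one when $\operatorname{dist}(z,[-1,1])<(1-a)/a$. The two exceptional sets in Cartan's estimate do not cover $[-1,1]$. Thus some $x^\circ=(u^\circ,\gamma(u^\circ))\in Z$ satisfies
$$
|q(x^\circ)|\ge e^{-Ct},\qquad|\Psi_\beta(u^\circ)|\ge e^{-CT}.
$$
For $s=0$, these two inequalities are immediate.

Put $\varrho=ce^{-t}|q(x^\circ)|\ge e^{-Ct}$, with $c$ small. By (4) and $pt\le T$, there is a real vector $y$ with $|y|\le\varrho$ and
$$
|\Psi(u^\circ,y)|\ge(\varrho/5)^{(d-s)p}\,|\Psi_\beta(u^\circ)|\ge e^{-CT}.
$$
Let $x'=(u^\circ,\gamma(u^\circ)+2y)$. For small $c$, this point lies in $X$. Since $q$ and $G$ are $C$-Lipschitz on $X$ and $G(x^\circ)=0$, a small $c$ also ensures
$$
|q(x')|\ge|q(x^\circ)|/2,\qquad|\omega|\le\theta e^{-t},\qquad\text{where }\omega=G(x')/q(x').
$$

Third, we move the minimizers to pass through $x'$. Replace $(E,q,t)$ by
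$$
(E-\omega q,\ qh,\ C_2T),
$$
and answer the batch using the new $E$. Earlier answers are unchanged, and $qh$ vanishes at all queries. The point $x'$ belongs to the new $Z$, and $|q(x')h(x')|\ge e^{-C_2T}$ for a suitable $C_2$. The values of $t$ at least double, so the changes to each $E_j$ sum to less than $\theta$. The instance therefore remains in $\mathcal M_s$, and all three properties hold.

When the algorithm stops, Lemma 2 gives $e^{-t}\le4N\epsilon$, so $t\ge\Lambda/2$. Suppose that there are at most $R$ batches, each with at most $Q$ points, where $Q\geq1$. Induction in (18) gives $t\le C_2^kQ^{\pi_k/d}$ after $k$ batches. Hence
$$
Q\ge\big(\Lambda/(2C_2^R)\big)^{d/\pi_R},
$$
which proves ii). For iii), treat each query as its own batch. Then $T=t$ in (18), so $t=C_2^n$ after $n$ queries. The algorithm cannot stop before $n=\Omega(\log\Lambda)$. ∎
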